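# When the Noise Premium Costs Nothing: Exact Recovery and Noiseless Rates in Adversarial Kernel Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training in a reproducing kernel Hilbert space (RKHS) charges a *noise premium*, which Xie and Huo (2026) identify as a source of persistent bias at a fixed perturbation radius. We ask when this premium causes no bias. We give a necessary and sufficient condition that covers every bounded kernel and allows skewed, covariate-dependent noise. For symmetric noise with an atom at zero, the condition is an explicit recovery threshold on the radius. Below the threshold, adversarial training with squared loss and a fixed radius learns faster than the parametric rate, even if most responses are corrupted. For eigenvalues of order $j^{-\beta}$, its $L^1$ error and squared RKHS error are of order at most $n^{-2+1/\beta}$. This is the minimax rate for *noiseless* data. Its squared $L^2$ error is of order at most $n^{-3+3/(2\beta)}$, which is sharp for this estimator. We also obtain the sharp rates under every polynomial bound on the leverage function. None of the bounds has a logarithmic factor, and no small-ball or incoherence condition is needed.

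## 1 Introduction

Consider the model $Y=f^*(X)+\varepsilon$, with $f^*$ in an RKHS $\mathcal H_k$. Training against feature perturbations of norm at most $\delta$ amounts to minimizing

$$
\frac1n\sum_{i=1}^n\big(|Y_i-f(X_i)|+\delta\|f\|_{\mathcal H_k}\big)^2 \tag{1}
$$

(Ribeiro et al., 2025). Xie and Huo (2026) isolate the term $2\delta\,\mathbb E|\varepsilon|\,\|f\|_{\mathcal H_k}$ in the population objective and name it the noise premium. They quantify its bias, find the radius above which the solution collapses to zero, and propose subtracting an estimate of it. Both of their estimators need $\delta\to0$ for consistency, so the protected neighborhood shrinks as data accumulate.

Their collapse threshold suggests the opposite question. *Is there a radius below which the solution is exactly $f^*$, although the premium is positive? If so, how quickly is $f^*$ learned at that radius?*

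The premium is a first-order force toward zero, so only a first-order force can balance it. The mixed term in (1) supplies one when some responses are exact, because the absolute loss then has a corner at $f^*$. Xie and Huo assume that the absolute risk grows quadratically, which excludes this case. We remove that assumption and determine exactly when the forces balance.

When they balance with a margin, the usual sampling error disappears along with the bias. The table gives our rates for eigenvalues of order $j^{-\beta}$ and a fixed radius.

| Kernel | $L^1$ error and squared RKHS error | Squared $L^2$ error |
|---|---|---|
| Bounded | $n^{-2+1/\beta}$ | $n^{-3+3/(2\beta)}$ |
| Uniformly bounded eigenfunctions | $n^{-\beta}$ | $n^{-\beta(2\beta+1)/(\beta+1)}$ |

For comparison, the squared $L^2$ rates of Xie and Huo are all slower than $n^{-1}$. Kernel ridge regression with a deterministic penalty cannot exploit exact responses either. Under independent noise its risk depends only on the noise variance, so the classical lower bounds for Gaussian noise apply to it.

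### 1.1 Related work

The closest work is Xie and Huo (2026), whose two estimators we study unchanged. For linear regression with Gaussian covariates, Xing et al. (2021) show that the true parameter minimizes a noise-free adversarial risk at small radii. Ribeiro et al. (2023) show that small radii yield the minimum-norm interpolator in overparameterized linear models. Our estimator sees noisy responses and has to discard the corrupted ones.

Exact recovery through a nonsmooth data term is a known mechanism in inverse problems (Burger and Osher, 2004; Chan and Esedoḡlu, 2005). Our population criterion is of this type.

Noise with an atom at zero is also called oblivious contamination. Its theory concerns finite-dimensional models with Gaussian or otherwise well-spread designs (Gao and Lafferty, 2020; d'Orsi et al., 2021; Diakonikolas et al., 2025; Compton and Schramm, 2026). For general kernels, Steinwart and Christmann (2011) allow an atom at the median, but their $L^1$ rates are never faster than $n^{-1}$. Below the recovery threshold, ours is $o(n^{-1})$ for every bounded kernel.

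Our main tool is a deviation inequality related to kernel quadrature. Bach (2017) gives general quadrature bounds for independent nodes with logarithmic factors, and Krieg and Sonnleitner (2024) obtain bounds without them for Sobolev spaces. We use offset symmetrization (Liang et al., 2015) and adapt the repeated truncation by which Lyubarskii and Vershynin (2010) compute Kashin representations. Their argument needs an uncertainty principle. We replace it by a Poincaré inequality and a sequence of increasing ridge levels.

### 1.2 Notation

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the RKHS norm and inner product, and $\|\cdot\|_q$ for the $L^q(\mu)$ norm, where $\mu$ is the law of $X$. Population and sample averages are $P$ and $P_n$. The symbols $\lesssim$ and $\asymp$ hide constants independent of $n$.

Section 2 sets up the problem, Sections 3 and 4 state the results, and Section S1 contains the proofs.

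## 2 Problem Formulation

### 2.1 Kernel setup and assumptions

Let $k$ be a measurable kernel with $k(x,x)\le1$ and separable RKHS, and put $k_x=k(x,\cdot)$. We assume that no nonzero element of $\mathcal H_k$ vanishes $\mu$-almost everywhere. The integral operator $Th=\mathbb E[h(X)k_X]$ satisfies $\langle Th,u\rangle=P(hu)$ and has eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$. Define

$$
\mathcal N(\lambda)=\operatorname{Tr}\big(T(T+\lambda)^{-1}\big),\qquad
\mathcal N_\infty(\lambda)=\operatorname*{ess\,sup}_x\,\langle k_x,(T+\lambda)^{-1}k_x\rangle .
$$

**Assumption 2.1 (Model and noise).** The observations are i.i.d., $\rho:=\|f^*\|>0$, $\mathbb E[\varepsilon\mid X]=0$, and $\mathbb P(|\varepsilon|>t\mid X)\le2e^{-t/\sigma}$ for all $t>0$.

**Assumption 2.2 (Leverage).** For some $A\ge1$ and $0<\nu\le1$, we have $\mathcal N_\infty(\lambda)\le A\lambda^{-\nu}$ for all $\lambda>0$.

Assumption 2.2 is a form of the embedding condition of Fischer and Steinwart (2020). It *always holds* with $A=\nu=1$. It holds with $\nu=1/\beta$ when the eigenfunctions are uniformly bounded and $\sigma_j\lesssim j^{-\beta}$ with $\beta>1$.

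We describe the noise by $a=\mathbb E|\varepsilon|$ and, for a tolerance $\tau\ge0$, by

$$
p_\tau(x)=\mathbb P(|\varepsilon|\le\tau\mid X=x),\qquad
b_\tau(x)=\mathbb E\big[\operatorname{sgn}(\varepsilon)\mathbf 1\{|\varepsilon|>\tau\}\mid X=x\big].
$$

### 2.2 Adversarial training with and without debiasing

For $\delta>0$ and a correction $m$, consider the convex program

$$
\min_{f\in\mathcal H_k,\ s\ge\delta\|f\|}\ P_n\big(|Y-f(X)|+s\big)^2-2ms. \tag{2}
$$

The choice $m=0$ gives (1). Taking $m$ to be an estimate of $a$ gives the noise-debiased estimator of Xie and Huo. Their restriction of $f$ to the span of the sample features does not change the optimal value.

We write $\widehat f$ for the function component of any minimizer. The population problem replaces $P_n$ by $P$. The net shrinkage at $f^*$ is measured by

$$
\Lambda=(a+\delta\rho-m)_+ .
$$

## 3 Recovery Threshold

We first determine when $f^*$ solves the population problem.

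**Theorem 3.1 (Exact recovery criterion).** Under Assumption 2.1, $f^*$ is a population minimizer of (2) if and only if

$$
\frac{\Lambda}{\rho^2}f^*=Tv\quad\text{for some measurable }v\text{ with }|v-b_0|\le p_0\quad\mu\text{-a.e.} \tag{3}
$$

If (3) fails, then $\mathbb P(\|\widehat f-f^*\|_2>c)\to1$ for some $c>0$.

For balanced noise, the criterion becomes a threshold on the radius.

**Corollary 3.2 (Recovery thresholds).** Suppose also that $\varepsilon$ is independent of $X$ and $\mathbb P(\varepsilon>0)=\mathbb P(\varepsilon<0)$. Put $p=\mathbb P(\varepsilon=0)$ and $S=\min\{\|h\|_\infty:f^*=Th\}$, with $S=\infty$ if no bounded $h$ exists. Then $f^*$ is a population minimizer for $m=0$ and for $m=a$ exactly when, respectively,

$$
\delta\le\delta^{\rm AT}_{\rm rec}:=\frac{p\rho}{S}-\frac{\mathbb E|\varepsilon|}{\rho},
\qquad
\delta\le\delta^{\rm ND}_{\rm rec}:=\frac{p\rho}{S}.
$$

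The premium therefore lowers the threshold by exactly $\mathbb E|\varepsilon|/\rho$. The ratio $\rho/S$ does not change when the signal is rescaled. Hence, for any $p>0$, every sufficiently large multiple of a signal with $S<\infty$ has a positive threshold even without debiasing.

The quadratic-risk assumption of Xie and Huo forces $p_0=b_0=0$. Under that assumption, neither estimator recovers $f^*$ at any positive radius.

## 4 Prediction Error Rate

### 4.1 Upper bounds

The rates are expressed through

$$
\lambda_n=n^{-1/\nu},\qquad \omega_n^2=\frac{\lambda_n\,\mathcal N(\lambda_n)}{n}.
$$

With $\nu=1$, every bounded kernel has $\omega_n^2\le n^{-1}\sum_j\min\{\sigma_j,1/n\}=o(n^{-1})$.

**Theorem 4.1 (Noiseless rates at a fixed radius).** Let Assumptions 2.1 and 2.2 hold, and fix $\delta,\gamma>0$ and $m,\tau\ge0$. In each case below there are a constant $c>0$ and a random variable $\Xi_n$ such that the bounds hold for every minimizer of (2) computed with any correction $\widetilde m\in[m-c,m+c]$.

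(i) Suppose that $\Lambda>0$, $f^*=Th$, and $|\Lambda h/\rho^2-b_\tau|\le p_\tau-\gamma$ almost everywhere. Then $\mathbb E\Xi_n\lesssim\tau+\omega_n^2$ and

$$
\|\widehat f-f^*\|_1+\|\widehat f-f^*\|^2\le\Xi_n,\qquad
\|\widehat f-f^*\|_2^2\lesssim\Xi_n^{\frac{2+\nu}{1+\nu}}.
$$

(ii) Suppose that $m>a+\delta\rho$ and $|b_\tau|\le p_\tau-\gamma$ almost everywhere. Then $\mathbb E\Xi_n\lesssim\tau+\omega_n$ and $\|\widehat f-f^*\|_1\le\Xi_n$.

The constants depend only on $\delta,\gamma,m,\sigma,A,\nu$, on upper and lower bounds for $\rho$, and on lower bounds for $\sigma_1$ and $|a+\delta\rho-m|$.

Part (i) with $\tau=0$ applies at every radius strictly below the thresholds of Corollary 3.2. It gives squared prediction error $o_{\mathbb P}(n^{-3/2})$ for every bounded kernel. The error in $\widetilde m$ does not enter the rate, so any consistent estimate of $\mathbb E|\varepsilon|$ suffices, without sample splitting.

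Part (ii) shows that overcorrecting the premium removes the need for a source condition. In both parts, the tolerance $\tau$ covers responses that are accurate but not exact.

**Remark 4.2 (Why is the rate faster than parametric?).** At an exact response, the subgradient of the absolute loss can be any number in $[-1,1]$. These free coefficients act as quadrature weights. They cancel both the premium and the sampling fluctuation of the corrupted responses. What remains is the error of a quadrature rule with bounded weights, which the next result controls.

**Proposition 4.3 (Relative $L^1$ deviation inequality).** Let Assumption 2.2 hold. Let $(X_i,\alpha_i,\zeta_i)$ be i.i.d., with $\mathbb P(|\alpha|+|\zeta|>L(1+t)\mid X)\le e^{-t}$ for all $t>0$. For $\gamma>0$, define

$$
W=\sup_{\|u\|\le1}\Big\{(P-P_n)\big(\alpha|u(X)|+\zeta u(X)\big)-\gamma\|u\|_1\Big\}.
$$

Then $\mathbb EW^2\lesssim\omega_n^2$, with a constant depending only on $L,\gamma,A,\nu$.

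### 4.2 Lower bounds

If $\sigma_j\lesssim j^{-\beta}$ with $\beta>1$, then $\mathcal N(\lambda)\lesssim\lambda^{-1/\beta}$, and so

$$
\omega_n^2\lesssim R_n:=n^{-1-\frac{\beta-1}{\beta\nu}} .
$$

The cases $\nu=1$ and $\nu=1/\beta$ give the table in Section 1. None of the resulting exponents can be improved under Assumption 2.2.

**Theorem 4.4 (Sharpness).** Fix $\beta>1$ and $1/\beta\le\nu\le1$.

(i) There is a fixed kernel and design satisfying Assumption 2.2 and $\sigma_j\asymp j^{-\beta}$ with the following property. For any $f_0\in\mathcal H_k$ and $c_0>0$, every estimator $\bar f$ based on $n$ noiseless observations satisfies

$$
\sup\,\mathbb E\|\bar f-f^*\|_1\gtrsim R_n,\qquad
\sup\,\mathbb E\|\bar f-f^*\|^2\gtrsim R_n,
$$

where the suprema run over $f^*=f_0+Th$ with $\|h\|_\infty\le c_0$. Over the ball $\|f^*-f_0\|\le c_0$, the worst-case $L^1$ risk is $\gtrsim R_n^{1/2}$.

(ii) There are models, depending on $n$, that satisfy $\sigma_j\lesssim j^{-\beta}$ and the hypotheses of Theorem 4.1(i) with $m=\tau=0$ and uniform constants, in which every minimizer of (1) satisfies

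$$
\|\widehat f-f^*\|_2^2\gtrsim R_n^{\frac{2+\nu}{1+\nu}}
$$

with probability tending to one.

If $f_0$ satisfies the hypotheses of either part of Theorem 4.1, then so does the corresponding neighborhood in Theorem 4.4(i), with margin $\gamma/2$, once $c_0$ is small. The upper and lower bounds therefore concern the same classes. Revealing which responses are corrupted, and correcting them all, would not improve the worst-case $L^1$ or RKHS rate.

## 5 Discussion

The noise premium need not create a trade-off between robustness and accuracy. Below the recovery threshold, the regression function minimizes both the clean and the adversarial risk. Adversarial training then learns it at the noiseless minimax rate in $L^1$ and in the RKHS norm, with a radius that does not shrink.

The fast rates require a positive fraction of accurate responses. The $L^2$ exponent is sharp for adversarial training, but we do not claim that it is minimax among all estimators. We leave open the rate at the threshold itself, and the rates for signals whose smoothness lies between the two parts of Theorem 4.1.

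## S1 Proofs of Main Results

### S1.1 Proof of Theorem 3.1 and Corollary 3.2: Exact recovery

**Step 1: the criterion.** Put $a(f)=P|Y-f|$. Minimizing the population objective over $s$ gives

$$
J(f)=P(Y-f)^2-(m-a(f))^2+\big(\delta\|f\|+a(f)-m\big)_+^2. \tag{S1}
$$

This function is convex, since it is a partial minimum of a jointly convex function.

At $f^*$ and in direction $u$, the first term has derivative zero, and $a(\cdot)$ has one-sided derivative $P(p_0|u|-b_0u)$. Let $s_0=m-a+\Lambda=\max\{\delta\rho,m-a\}>0$. Since $s_0=\delta\rho$ whenever $\Lambda>0$,

$$
J'(f^*;u)=2s_0\Big[P(p_0|u|-b_0u)+\frac{\Lambda}{\rho^2}\langle f^*,u\rangle\Big].
$$

The set $\mathcal C=\{Tv:|v-b_0|\le p_0\}$ is convex and weakly compact. Its support function at $-u$ equals $P(p_0|u|-b_0u)$. By separation, all directional derivatives are nonnegative exactly when $\Lambda f^*/\rho^2\in\mathcal C$. This is (3).

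In Corollary 3.2, $b_0=0$ and $p_0=p$. If $S$ is finite, it is attained by weak-$*$ compactness. Thus (3) reads $\Lambda S\le p\rho^2$. Substituting $\Lambda=a+\delta\rho$ and $\Lambda=\delta\rho$ gives the two thresholds.

**Step 2: inconsistency.** Comparing a minimizer $(\widehat f,\widehat s)$ of (2) with $(0,0)$ gives $\widehat s^{\,2}-2m\widehat s\le P_nY^2$. Hence

$$
\delta\|\widehat f\|\le2|m|+(P_nY^2)^{1/2}. \tag{S2}
$$

If (3) fails, choose $f_1$ with $\Delta:=J(f^*)-J(f_1)>0$. By (S2), some fixed closed ball $\mathcal B$ contains $f_1$ and, with probability tending to one, $\widehat f$.

On $\mathcal B$, both $P_n(Y-f)^2$ and $P_n|Y-f|$ converge uniformly in probability, by symmetrization and contraction. The empirical version of (S1) therefore converges uniformly as well. So, with probability tending to one,

$$
\widehat f\in\{f\in\mathcal B:J(f)\le J(f^*)-\Delta/2\}.
$$

This set is weakly compact and excludes $f^*$. Its image in $L^2(\mu)$ is closed and, by injectivity, also excludes $f^*$. It thus lies at positive $L^2$ distance from $f^*$. ∎

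### S1.2 Proof of Proposition 4.3: Relative $L^1$ deviation inequality

**Proof strategy.** Symmetrization reduces the claim to approximating a random combination of the features by one with small bounded coefficients. We smooth the coefficients by ridge regression, keep their clipped part, and pass the excess to a larger ridge level. A Poincaré inequality shows that the excess decays geometrically.

We use three published facts.

* **Contraction** (Meir and Zhang, 2003, Lemma 5). Let $\xi_i$ be independent uniform signs, let $\phi_i$ be $L_i$-Lipschitz, and let $\Phi$ be any function. Then
$$\mathbb E\sup_u\Big\{\sum_i\xi_i\phi_i(u_i)+\Phi(u)\Big\}\le\mathbb E\sup_u\Big\{\sum_i\xi_iL_iu_i+\Phi(u)\Big\}.$$
* **Poincaré inequality** (Bobkov and Ledoux, 1997). If $Z$ has independent coordinates with density $e^{-|z|}/2$, then $\operatorname{Var}F(Z)\le4\,\mathbb E|\nabla F(Z)|^2$ for Lipschitz $F$.
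* **Matrix cumulants** (Tropp, 2012, Lemma 3.4). Independent bounded symmetric random matrices satisfy $\mathbb E\operatorname{Tr}e^{\sum_iD_i}\le\operatorname{Tr}\exp(\sum_i\log\mathbb Ee^{D_i})$.

Let $K$ be the Gram matrix and $T_n=P_n(k_X\otimes k_X)$. The following lemma controls the total excess leverage, which avoids the logarithm needed to control the maximum. Its trace calculation follows Minsker (2017).

**Lemma S1.1 (Excess leverage).** Let $M\ge16$, $\mathcal N_\infty(\lambda)\le n/M$, and $H=K(K+n\lambda)^{-1}$. Then

$$
\mathbb E\sum_{i=1}^n\big(H_{ii}-2/M\big)_+\le2\,\mathcal N(\lambda)\,e^{-M/16}.
$$

*Proof.* Put $v_i=(T+\lambda)^{-1/2}k_{X_i}$, so that $\|v_i\|^2\le n/M$. Define

$$
\widehat\Sigma=\frac1n\sum_iv_i\otimes v_i,\qquad \Sigma=T(T+\lambda)^{-1},\qquad Q=I-\Sigma+\widehat\Sigma .
$$

Then $H_{ii}=\langle v_i,Q^{-1}v_i\rangle/n$. Let $\Pi$ be the spectral projection of $Q$ on $[0,1/2)$. Since $Q^{-1}\preceq2I+\Pi Q^{-1}$ and $\widehat\Sigma\preceq Q$,

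$$
\sum_i(H_{ii}-2/M)_+\le\operatorname{Tr}(\Pi Q^{-1}\widehat\Sigma)\le\operatorname{Tr}\Pi .
$$

The right side counts the eigenvalues of $\Sigma-\widehat\Sigma$ above $1/2$. By monotone convergence, it suffices to bound this count for finite-dimensional compressions.

The matrices $D_i=\frac{M}{4n}(\Sigma-v_i\otimes v_i)$ are centered, have norm at most $1/4$, and satisfy $\mathbb ED_i^2\preceq M\Sigma/(16n)$. Because $e^x\le1+x+x^2$ on $[-1,1]$, we have $\log\mathbb Ee^{D_i}\preceq M\Sigma/(16n)$. With $\psi(x)=e^x-x-1\ge0$, the cumulant inequality gives

$$
\psi(M/8)\,\mathbb E\operatorname{Tr}\Pi
\le\mathbb E\operatorname{Tr}\psi\Big(\sum_iD_i\Big)
\le\operatorname{Tr}\big(e^{M\Sigma/16}-I\big)\le e^{M/16}\mathcal N(\lambda).
$$

The last step uses $0\preceq\Sigma\preceq I$. Finally, $\psi(x)\ge e^x/2$ for $x\ge2$. ∎

**Step 1: reduction to bounded coefficients.** Enlarge $L$ so that $\gamma\le2L$, and put $G(u)=(\alpha-\gamma/2)|u(X)|+\zeta u(X)$. By positive homogeneity,

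$$
\frac{W^2}2=\sup_{u\in\mathcal H_k}\Big\{(P-P_n)G(u)-\frac\gamma2(P+P_n)|u|-\frac{\|u\|^2}2\Big\}.
$$

Use Jensen's inequality to replace $P$ by the average over an independent sample. The offset is unchanged when an observation is swapped with its copy. Symmetrization and contraction therefore give

$$
\frac{\mathbb EW^2}2\le2\,\mathbb E\sup_u\Big\{\frac1n\sum_i\xi_iL_iu(X_i)-\frac\gamma2P_n|u|-\frac{\|u\|^2}4\Big\},
$$

where $L_i=|\alpha_i|+|\zeta_i|+L$.

Condition on the design. After averaging over the signs, the supremum is even and convex in each $L_i$, hence nondecreasing on $[0,\infty)$. Each $L_i$ is stochastically dominated by $L(2+E_i)$, with $E_i$ standard exponential. Since $2+E_i=3(\frac23\mathbb EE_i+\frac13E_i)$, convexity lets us replace $L_i$ by $3LE_i$.

The variables $Z_i=\xi_iE_i$ have density $e^{-|z|}/2$. Put $\gamma_0=\gamma/(6L)$. If $\max_i|w_i|\le\gamma_0$, then $\frac\gamma2P_n|u|\ge\frac{3L}n\sum_iw_iu(X_i)$. Maximizing the remaining quadratic in $u$ yields

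$$
\mathbb EW^2\le\frac{36L^2}{n^2}\,\mathbb E\min_{w\in[-\gamma_0,\gamma_0]^n}\big|K^{1/2}(Z-w)\big|^2. \tag{S3}
$$

**Step 2: repeated smoothing and clipping.** Let $\varrho=4^{-1-1/\nu}$. Choose $M\ge16$ such that $2/(M\gamma_0^2)\le\varrho/2$ and $e^{-M}\le\varrho/4$. For $l\ge1$, set

$$
\gamma_l=2^{-l}\gamma_0,\qquad t_l=n\lambda_n(4^lAM)^{1/\nu},\qquad H_l=K(K+t_l)^{-1}.
$$

Then $t_l/n\ge\lambda_n$ and $\mathcal N_\infty(t_l/n)\le n/(4^lM)$.

Start from $z_0=Z$. At stage $l$, let $y_l=H_lz_{l-1}$, let $w_l$ be $y_l$ clipped coordinatewise to $[-\gamma_l,\gamma_l]$, and let $z_l=y_l-w_l$. For every $\ell$, the vector $\sum_{l\le\ell}w_l$ is feasible in (S3), and

$$
Z-\sum_{l\le\ell}w_l=\sum_{l\le\ell}(I-H_l)z_{l-1}+z_\ell. \tag{S4}
$$

Write $\mathbb E_Z$ and $\mathbb P_Z$ for expectation and probability given the design. Put $\pi_{0,i}=1$ and $\pi_{l,i}=\mathbb P_Z(|y_{l,i}|\ge\gamma_l)$.

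The map $Z\mapsto z_l$ is odd and $1$-Lipschitz. Its $i$th coordinate vanishes near any point where $|y_{l,i}|<\gamma_l$. For $x\in\mathbb R^n$, the variable $x^\top z_l$ is therefore centered, and its squared gradient is at most $\sum_ix_i^2\mathbf 1\{|y_{l,i}|\ge\gamma_l\}$. The Poincaré inequality gives

$$
\mathbb E_Z\,z_lz_l^\top\preceq4\operatorname{diag}(\pi_l), \tag{S5}
$$

which also holds for $l=0$.

Let $B_l=\sum_i\pi_{l-1,i}(H_l)_{ii}$. We have $H_l^2\preceq H_l$ and $(I-H_l)K(I-H_l)\preceq t_lH_l$. Thus (S5) and Chebyshev's inequality give

$$
\sum_i\pi_{l,i}\le\frac{4B_l}{\gamma_l^2},\qquad
\mathbb E_Z\big|K^{1/2}(I-H_l)z_{l-1}\big|^2\le4t_lB_l. \tag{S6}
$$

Since $K_{ii}\le1$, it also follows that $\mathbb E_Z|K^{1/2}z_l|^2\le16B_l/\gamma_l^2$.

**Step 3: geometric decay.** Write $N=\mathcal N(\lambda_n)$. Operator concavity gives

$$
\mathbb EB_1=\mathbb E\operatorname{Tr}\big(T_n(T_n+t_1/n)^{-1}\big)\le N.
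$$

Split each $(H_{l+1})_{ii}$ at $2/(4^{l+1}M)$. Using $\pi_{l,i}\le1$, (S6), and Lemma S1.1, we obtain

$$
\mathbb EB_{l+1}\le\frac{2}{M\gamma_0^2}\mathbb EB_l+2Ne^{-4^{l-1}M}
\le\frac\varrho2\,\mathbb EB_l+\frac{\varrho^l}2N .
$$

By induction, $\mathbb EB_l\le\varrho^{l-1}N$. Consequently $t_l\,\mathbb EB_l\lesssim4^{-l}n\lambda_nN$ and $\mathbb EB_l/\gamma_l^2\to0$.

Apply Minkowski's inequality to (S4) and let $\ell\to\infty$. The expected minimum in (S3) is at most

$$
\Big(2\sum_{l\ge1}\sqrt{t_l\,\mathbb EB_l}\Big)^2\lesssim n\lambda_nN .
$$

Hence $\mathbb EW^2\lesssim\lambda_nN/n=\omega_n^2$. ∎

### S1.3 Proof of Theorem 4.1: Noiseless rates at a fixed radius

**Step 1: the basic inequality.** Let $(\widehat f,\widehat s)$ minimize (2) with correction $\widetilde m$. Put $u=\widehat f-f^*$, $a_n=P_n|\varepsilon|$, and

$$
s_n=\max\{\delta\rho,\widetilde m-a_n\},\qquad
\Lambda_n=a_n+s_n-\widetilde m=(a_n+\delta\rho-\widetilde m)_+ .
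$$

The pair $(f^*,s_n)$ is feasible. With $D=|\varepsilon-u(X)|-|\varepsilon|$, optimality and convexity of the square give

$$
P_n\big[(|\varepsilon|+s_n)D\big]+\Lambda_n(\widehat s-s_n)\le0 .
$$

Pointwise, $|\varepsilon|D\ge-\varepsilon u$ and $D\ge G_\tau(u)-2\tau$, where

$$
G_\tau(u)=\mathbf 1\{|\varepsilon|\le\tau\}|u|-\mathbf 1\{|\varepsilon|>\tau\}\operatorname{sgn}(\varepsilon)u .
$$

If $\Lambda_n>0$, then $s_n=\delta\rho$ and $\widehat s-s_n\ge\delta(\|\widehat f\|-\rho)$. Dividing by $s_n$, we obtain in all cases

$$
P_nG_\tau(u)-\frac{P_n(\varepsilon u)}{s_n}+\frac{\Lambda_n}{\rho}\big(\|\widehat f\|-\rho\big)\le2\tau .
$$

Apply Proposition 4.3 to $G_\tau(u)$ with offset $\gamma/4$, and to $-\varepsilon u$ with offset $\gamma\delta\rho/4$. Since $s_n\ge\delta\rho$ and $P(\varepsilon u)=0$,

$$
P(p_\tau|u|-b_\tau u)-\frac\gamma2\|u\|_1+\frac{\Lambda_n}{\rho}\big(\|\widehat f\|-\rho\big)\le2\tau+W\|u\|. \tag{S7}
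$$

Here $\mathbb EW^2\lesssim\omega_n^2$, and $W$ depends on neither $\widetilde m$ nor the choice of minimizer.

**Step 2: the exceptional event.** Take $c=\gamma\Lambda/8$ in part (i) and $c=(m-a-\delta\rho)/2$ in part (ii). Let

$$
\mathcal E=\{|a_n-a|\le c,\ P_nY^2\le PY^2+1\}.
$$

On $\mathcal E$ we have $|\Lambda_n-\Lambda|\le2c$, and (S2) gives $\|\widehat f\|+\|u\|\lesssim1$.

All moments of $Y$ are finite, so Rosenthal's inequality gives $\mathbb P(\mathcal E^c)=O(n^{-q})$ for every $q$. By (S2), the bound $\|u\|_1+\|u\|^2\lesssim1+P_nY^2$ always holds. Since $\omega_n^2\ge\sigma_1n^{-1-1/\nu}/2$, the Cauchy–Schwarz inequality shows that

$$
U_n:=(1+P_nY^2)\mathbf 1_{\mathcal E^c}\quad\text{satisfies}\quad\mathbb EU_n\lesssim\omega_n^2\le\omega_n .
$$

**Step 3: part (ii).** On $\mathcal E$ we have $\Lambda_n=0$. The margin condition and (S7) give $\frac\gamma2\|u\|_1\le2\tau+W\|u\|$. Take $\Xi_n=C(\tau+W+U_n)$.

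**Step 4: part (i).** Put $e=f^*/\rho$ and $V=\|\widehat f\|-\langle e,\widehat f\rangle\ge0$. Then

$$
\|\widehat f\|-\rho=V+\langle e,u\rangle=V+P(hu)/\rho .
$$

Because $|b_\tau|+p_\tau\le1$, the margin condition implies $\gamma\le1$ and $\|h\|_\infty\le\rho^2/\Lambda$. On $\mathcal E$, therefore, $|\Lambda_n-\Lambda|\,|h|/\rho^2\le\gamma/4$ and $\Lambda_n\ge\Lambda/2$. Inequality (S7) now gives

$$
\frac\gamma4\|u\|_1+\frac{\Lambda}{2\rho}V\le2\tau+W\|u\| . \tag{S8}
$$

Decomposing $u$ along $e$ and its orthogonal complement,

$$
\|u\|^2=\big(\|\widehat f\|^2-\langle e,\widehat f\rangle^2\big)+\langle e,u\rangle^2
\le2\|\widehat f\|V+\frac{\|h\|_\infty}{\rho}\|u\|\,\|u\|_1\lesssim V+\|u\|_1 .
$$

Together with (S8) and Young's inequality, this gives $\|u\|_1+\|u\|^2\lesssim\tau+W^2$ on $\mathcal E$. Take $\Xi_n=C(\tau+W^2+U_n)$.

Finally, the reproducing property gives $\|u\|_\infty^2\le A\lambda^{-\nu}(\|u\|_2^2+\lambda\|u\|^2)$ for every $\lambda>0$. For $u\ne0$, choose $\lambda=\|u\|_2^2/\|u\|^2$ and use $\|u\|_2^2\le\|u\|_1\|u\|_\infty$. The result is

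$$
\|u\|_2^{1+\nu}\le\sqrt{2A}\,\|u\|_1\|u\|^\nu\le\sqrt{2A}\;\Xi_n^{1+\nu/2}. \qquad∎
$$

### S1.4 Proof of Theorem 4.4: Sharpness

**Step 1: the models for part (i).** For $\nu=1$, use the model of Xie and Huo (2026), with $\mu(j)\propto j^{-\beta}$ on $\mathbb N$ and $k(j,l)=\mathbf 1\{j=l\}$.

For $\nu<1$, let $\mu$ be uniform on $[0,1)$. For each $l\ge0$, take $2^l$ normalized Haar functions with support length $2^{-\lceil l\beta\nu\rceil}$, and give each the eigenvalue $c2^{-l\beta}$. This is possible because $\beta\nu\ge1$. Then $\sigma_j\asymp j^{-\beta}$ and, for small $c$,

$$
k(x,x)\le2c\sum_l2^{-l\beta(1-\nu)}\le1,\qquad
\mathcal N_\infty(\lambda)\lesssim\sum_l2^{l\beta\nu}\min\{1,2^{-l\beta}/\lambda\}\lesssim\lambda^{-\nu}.
$$

In either model, there are $M\asymp n^{1/(\beta\nu)}$ eigenfunctions $g_j$ with disjoint supports and eigenvalues of order $\lambda_n$. We choose them so that each support has mass of order $1/n$ and at most $1/(2n)$, and we scale them so that $|g_j|=1$ there. The functions $Tg_j$ are orthogonal in $\mathcal H_k$, and

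$$
\|Tg_j\|_1=\|Tg_j\|^2\asymp\lambda_n/n .
$$

**Step 2: the minimax bounds.** Draw $f^*=f_0+t\sum_j\xi_jTg_j$ with independent uniform signs. Each support contains no sample point with probability at least $1/2$. On that event, $\xi_j$ remains uniform given the data. It then contributes at least $t\|Tg_j\|_1$ to the posterior $L^1$ risk and at least $t^2\|Tg_j\|^2$ to the posterior squared RKHS risk.

Since $M\lambda_n/n\asymp R_n$, the two Bayes risks are $\gtrsim tR_n$ and $\gtrsim t^2R_n$. Taking $t=c_0$ proves the first two claims. Since $\|f^*-f_0\|^2\asymp t^2R_n$, taking $t$ to be a small multiple of $R_n^{-1/2}$ proves the third.

**Step 3: the models for part (ii).** Let $\theta=1/84$ and $M=\lfloor n^{1/(\beta\nu)}\rfloor$. Define

$$
v=\frac{\theta M}n,\qquad \kappa=(\theta M)^{-1/2},\qquad r=n^{(1-1/\nu)/2},\qquad w=r\kappa v\asymp R_n^{1/2},
$$

and

$$
\eta=(\theta w)^{2\nu/(1+\nu)},\qquad r_0=\eta^{(1/\nu-1)/2}.
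$$

Then $\eta r_0=\theta w$, $\eta\to0$, and $n\eta\to\infty$.

The inputs are $*,0,1,\dots,M$. Input $0$ has mass $\eta$, each $j\ge1$ has mass $\theta/n$, and $*$ has the remaining mass, which exceeds $3/4$ for large $n$. For orthonormal vectors $e_*,e_0,\dots,e_M$, set

$$
k_*=e_*,\qquad k_0=r_0e_0,\qquad k_j=\tfrac r2(e_j+\kappa e_0).
$$

For large $n$ these features have norm at most one, and every input satisfies

$$
\langle k_x,(T+\lambda)^{-1}k_x\rangle\le\min\{1/\mu(x),\|k_x\|^2/\lambda\}\le\mu(x)^{\nu-1}\|k_x\|^{2\nu}\lambda^{-\nu}\le84\lambda^{-\nu}.
$$

The operator $T$ has rank $M+2$, and $\sigma_3\le\theta r^2/n\le n^{-1/\nu}$. Hence $\sigma_j\lesssim j^{-\beta}$.

Take $f^*=T\mathbf 1$, $\varepsilon=0$, and $\delta=1/2$. Then $3/4\le\rho\le1$, and the hypotheses of Theorem 4.1(i) hold with $\gamma=1/3$.

**Step 4: the error at input $0$.** Put $u=\widehat f-f^*$, and let $n_x$ be the number of observations at $x$. Comparison with $f^*$ gives $\|\widehat f\|\le1$. If $\widehat f\ne0$, the first-order condition for (1) is

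$$
\widehat\lambda\,\widehat f=\frac1n\sum_i\big(|u(X_i)|+\delta\|\widehat f\|\big)z_ik_{X_i},
$$

where $\widehat\lambda\ge\delta^2$, $|z_i|\le1$, and $z_iu(X_i)\le0$. Hence

$$
\widehat f=\sum_xc_xk_x,\qquad |c_x|\le10n_x/n,\qquad c_xu(x)\le0 .
$$

The same statement holds with $c=0$ if $\widehat f=0$.

With probability tending to one, $n_0\le2n\eta$ and at most $2\theta M$ of the inputs $1,\dots,M$ are observed. Put $u_0=\langle u,e_0\rangle$. For $j\ge1$,

$$
u(j)=\tfrac r2\big[\tfrac r2(c_j-\theta/n)+\kappa u_0\big].
$$

If $c_j>0$, then $u(j)\le0$, and so $c_j\le\theta/n+2\kappa|u_0|/r$. Summing over the observed inputs gives $\sum_{j\ge1}c_j\le2\theta v+4|u_0|/(\kappa r)$. Therefore

$$
u_0=r_0(c_0-\eta)+\frac{r\kappa}2\Big(\sum_{j\ge1}c_j-v\Big)
\le20\theta w+\theta w+2|u_0|-\frac w2=2|u_0|-\frac w4 .
$$

It follows that $|u_0|\ge w/12$, and

$$
\|u\|_2^2\ge\eta r_0^2u_0^2\gtrsim w^{2+\frac2{1+\nu}}\asymp R_n^{\frac{2+\nu}{1+\nu}}. \qquad∎
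$$
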